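# Minimizing Disagreement for Rectangles with a Single Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Maass's theorem that an axis-parallel rectangle of least error on a sample with $m$ different examples can be computed in $O(m^2\log m)$ steps. The known direct proofs maintain four or five kinds of partial solutions, each with its own merging rule. Ours tabulates one quantity, the position of a maximum, and merges by keeping the better of two positions. It allows arbitrary multiplicities, contradictory labels and equal coordinates, and it gives the stronger bound $O(m^2)$ with no extra work.

## 1 INTRODUCTION

In agnostic PAC-learning [H] the learner competes with the best hypothesis of a class $\mathcal H$, and nothing is assumed about the origin of the labels. If $\mathcal H$ has finite VC-dimension, the computational task comes down to the *minimizing disagreement problem*: given a finite sample, find a member of $\mathcal H$ that misclassifies as few examples as possible. The main theorem of Maass [Ma, Theorem 1] solves this problem in $O(m^2\log m)$ steps for the class $\mathcal R_2$ of axis-parallel rectangles in the plane.

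Maass builds, for each position of the bottom edge, a tree whose records have five components. Dobkin and Gunopulos obtained the same bound independently (see [DGM]). The simplest proof known to us is that of Cortés et al. [CDPSUV], which is restated in [FHPS a]. It fixes the bottom edge, sweeps the top edge, and updates a search tree during the sweep. Each node holds a total weight, a best prefix, a best suffix and a best interval, together with their endpoints, and these obey four coupled recurrences. Barbay, Chan, Navarro and Pérez-Lantero [BCNP] reduced the time to $O(m^2)$ by using such summaries inside two nested recursions. Thus the quadratic bound is already known, and our contribution is the proof.

In section 2 we replace the four recurrences by a single one: the maximum over $L\cup R$ is the larger of the maxima over $L$ and over $R$. This suffices because the best left edge for bottom $s$ and top $t$ is found by the same rule as the best right edge, with $s$ and $t$ interchanged. There is no sweep and no dynamic data structure, and the proof uses none of the cited results. In section 3 we apply it to unions of two disjoint rectangles.

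## 2 MINIMIZING DISAGREEMENT FOR RECTANGLES

Let $\mathcal R_2$ consist of $\emptyset$ and all closed axis-parallel rectangles in $\mathbf R^2$, including degenerate ones. Let $S$ be a finite multi-set of examples $\langle z,b\rangle\in\mathbf R^2\times\{0,1\}$. The *error of $H\subseteq \mathbf R^2$ for $S$* counts, with multiplicity, the positive examples ($b=1$) outside $H$ and the negative examples ($b=0$) inside $H$. As in [Ma], we use a RAM on which comparing two coordinates, or an arithmetic operation on indices or counts, takes one step.

Regard each of the $m$ different examples as a *point* whose weight is its multiplicity, taken with a minus sign if the example is negative. Write $w(H)$ for the total weight of the points in $H$. The error of $H$ is the number of positive examples minus $w(H)$, so our task is to maximize $w$.

Let $x_1<\dots<x_p$ and $y_1<\dots<y_q$ be the coordinates that occur, and replace each by its index. A *box* is a product of integer intervals
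$$(i,j]\times(s,t],\qquad 0\le i<j\le p,\quad 0\le s<t\le q .$$
It stands for the rectangle $[x_{i+1},x_j]\times[y_{s+1},y_t]$, which contains the same points. Conversely, a rectangle that contains any points contains the same points as some box. It therefore suffices to find a heaviest set among $\emptyset$ and the boxes.

**Theorem 1:** *Given a multi-set $S$ with $m$ different elements from $\mathbf R^2\times\{0,1\}$, a member of $\mathcal R_2$ with minimal error for $S$ can be found deterministically in $O(m^2)$ steps.*

**Proof:** For $0\le x\le p$ and $0\le y\le q$ let $F(x,y):=w((0,x]\times(0,y])$. We tabulate $F$ in $O(m^2)$ steps by entering the weights into the grid and taking running sums along the rows and then along the columns. For $s,t\in\{0,\dots,q\}$, *in either order*, put
$$g_{s,t}(x):=F(x,t)-F(x,s).$$
By inclusion and exclusion, every box satisfies
$$w\big((i,j]\times(s,t]\big)=g_{t,s}(i)+g_{s,t}(j).\tag{1}$$
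For an integer interval $I=[a,b]\subseteq[0,p]$ define
$$W_I(s,t):=\text{the least }x\in I\text{ at which }g_{s,t}\text{ attains its maximum over }I.$$

**Rounding.** The *points of $I$* are the points $(x,y)$ with $a<x\le b$. Let $Y_I$ consist of $0$ and their second coordinates, and let $s^I$ be the largest element of $Y_I$ that is at most $s$. No point of $I$ has its second coordinate in $(s^I,s]$, so $F(x,s)-F(x,s^I)$ is the same for all $x\in I$. Rounding $s$ and $t$ therefore changes $g_{s,t}$ on $I$ only by an additive constant, and
$$W_I(s,t)=W_I(s^I,t^I).\tag{2}$$
Thus a table of $W_I$ on $Y_I\times Y_I$ determines all of $W_I$.

**The algorithm.** The following procedure computes this table and reports some boxes along the way.

> TABLE$(I)$, where $I=[a,b]$:
>
> 1. If $a=b$, set $W_I(0,0):=a$ and return.
> 2. Let $c$ be the first coordinate of the $\lceil n/2\rceil$-th of the $n$ points of $I$, counted from the left. Put $L:=[a,c-1]$ and $R:=[c,b]$. Call TABLE$(L)$ and TABLE$(R)$.
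> 3. For all $s,t\in Y_I$, looking up $W_L$ and $W_R$ by means of (2):
>    - let $W_I(s,t)$ be whichever of $W_L(s,t)$ and $W_R(s,t)$ has the larger value of $g_{s,t}$ (the former in case of a tie);
>    - if $s<t$, report the box $\big(W_L(t,s),\,W_R(s,t)\big]\times(s,t]$.

In step 2 we have $n\ge1$, because each of the columns $1,\dots,p$ contains a point, and $a<c\le b$. So $L$ and $R$ are nonempty and partition $I$, and the tables are correct by induction. We call TABLE$([0,p])$ and output a heaviest set among $\emptyset$ and the reported boxes.

**Correctness.** Let $B=(i,j]\times(s,t]$ be a box of positive weight. The recursion ends in singletons, so some call TABLE$(I)$ has $i\in L$ and $j\in R$. Every point $(x,y)$ with $i<x\le j$ has $y\in Y_I$. Hence replacing $s,t$ by $s^I,t^I$ does not change which points lie in $B$. We may thus assume $s,t\in Y_I$, and still $s<t$ since $B$ contains a point. By (1), the box that this call reports for $s,t$ has weight
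$$\max_{x\in L}g_{t,s}(x)+\max_{x\in R}g_{s,t}(x)\ \ge\ g_{t,s}(i)+g_{s,t}(j)\ =\ w(B).$$
So the output is optimal.

**Computation time.** Each call receives the list of its points, and indexes its table by positions in a list of $Y_I$. A call with $a=b$ takes constant time, which we charge to its caller. Any other call, with $n$ points, has $|Y_I|\le n+1$. By brute force it finds in $O(n^2)$ steps the number $c$, the points of $L$ and $R$, the list $Y_I$, and the positions of $s^L$ in $Y_L$ and of $s^R$ in $Y_R$ for all $s\in Y_I$. After that, step 3 takes constant time per pair $s,t$. So the call takes $O(n^2)$ steps apart from its recursive calls.

The points of $L$ have $x<c$ and those of $R$ have $x>c$, so each of $L$ and $R$ has at most $n/2$ points. At depth $d$ there are therefore at most $2^d$ calls, each with at most $m/2^d$ points. The total number of steps is
$$O\Big(\sum_{d\ge0}2^d\,(m/2^d)^2\Big)=O(m^2).\qquad ∎$$

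**Remark:** Several ingredients of this proof come from earlier work.

- Halving along the $x$-axis, with records only for the heights that occur in a slab, is already done in [Ma] for the top edge. The rounding property of $F$ is stated, for a different problem, in [FHPS b, Observation 4.1].
- Finding a best interval as a largest prefix sum minus a smallest one is standard. See [Ta] for arrays and [ADNP] for weighted points.
- The recursion $T(n)=2T(n/2)+O(n^2)$ is the outer one of [BCNP]. We also recall it from programming-contest folklore (the problem "D2T2" of the Ynoi series), where it is used to tabulate the usual four-part summaries for all pairs of heights. That is the closest precursor of our procedure, but we know no published source for it.

What we have not seen before is the reduction of these summaries to the one table $W_I$. The best prefix and the best suffix become its entries $(s,t)$ and $(t,s)$. No weights are passed up the recursion, since the position of a maximum, unlike its value, is unaffected by rounding. The best interval is not tabulated either, since no later entry depends on it.

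## 3 EXTENSIONS AND APPLICATIONS

The weights were only added, subtracted and compared. Theorem 1 therefore also covers individual misclassification costs for the examples. Negating all weights gives an optimal complement of a rectangle.

The reported boxes also give Theorem 2 of [Ma], again without the logarithmic factor.

**Theorem 2:** *Given $S$ as in Theorem 1, a union of two disjoint members of $\mathcal R_2$ with minimal error for $S$ can be found in $O(m^2)$ steps.*

**Proof:** In the correctness argument above, the top $t$ was only rounded down. So for every box of positive weight, some reported box is at least as heavy and has no higher top. For $0\le h\le q$ let $A_h$ be a heaviest set among $\emptyset$ and the reported boxes with top at most $h$. Then $A_h$ is also heaviest among $\emptyset$ and *all* boxes within rows $1,\dots,h$. We obtain all $A_h$ in $O(m^2)$ steps by keeping the best reported box for each top and taking running maxima.

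The same computation on the mirror image of $S$ gives, for every $h$, a heaviest set $A'_h$ among $\emptyset$ and the boxes within rows $h+1,\dots,q$. The members of $\mathcal R_2$ that $A_h$ and $A'_h$ stand for are disjoint.

Two disjoint members of $\mathcal R_2$ have disjoint projections onto at least one axis. If this is the $y$-axis, then for some $h$ the points of one lie in rows $\le h$ and the points of the other in rows $>h$. Their union then weighs at most $w(A_h)+w(A'_h)$. So we maximize this sum over $h$, repeat the computation with the axes interchanged, and output the better of the two results. ∎

## 4 CONCLUSION

The minimizing disagreement problem for rectangles can be solved in quadratic time from two facts. Identity (1) makes the left and the right edge instances of the same maximization, and identity (2) shows that a slab with $n$ points has only $O(n^2)$ such instances. The price of this simplicity is memory: our tables occupy $O(m^2)$ cells, whereas the sweep of [CDPSUV] needs $O(m)$. The theorem of [Ma] places no bound on memory, so Theorem 1 implies it in full.

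## References

[ADNP] A. Acharyya, M. De, S. C. Nandy, S. Pandit, *Variations of largest rectangle recognition amidst a bichromatic point set*, arXiv:1905.07124, 2019

[BCNP] J. Barbay, T. M. Chan, G. Navarro, P. Pérez-Lantero, *Maximum-weight planar boxes in $O(n^2)$ time (and better)*, Information Processing Letters, vol. 114, 2014, 437–445

[CDPSUV] C. Cortés, J. M. Díaz-Báñez, P. Pérez-Lantero, C. Seara, J. Urrutia, I. Ventura, *Bichromatic separability with two boxes: a general approach*, J. Algorithms, vol. 64, 2009, 79–88

[DGM] D. P. Dobkin, D. Gunopulos, W. Maass, *Computing the maximum bichromatic discrepancy, with applications to computer graphics and machine learning*, J. Comput. Syst. Sci., vol. 52, 1996, 453–470

[FHPS a] J. Fernández Goycoolea, L. H. Herrera, P. Pérez-Lantero, C. Seara, *Weighted optimization with multiple axis-aligned rectangles*, arXiv:2605.22690, 2026

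[FHPS b] J. Fernández Goycoolea, L. H. Herrera, P. Pérez-Lantero, C. Seara, *Near-quadratic algorithms for maximum rectilinear convex subsets*, arXiv:2612.33500, 2026

[H] D. Haussler, *Decision theoretic generalizations of the PAC model for neural net and other learning applications*, Information and Computation, vol. 100, 1992, 78–150

[Ma] W. Maass, *Efficient agnostic PAC-learning with simple hypotheses*, Proc. of the 7th ACM Conference on Computational Learning Theory, 1994, 67–75

[Ta] T. Takaoka, *Efficient algorithms for the maximum subarray problem by distance matrix multiplication*, Electronic Notes in Theoretical Computer Science, vol. 61, 2002, 191–200
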